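\documentclass[english,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Db}{D_{\mathrm{b}}}

\begin{document}
\title{Exact Worst-Case Redundancy in One-Shot Non-Prefix Lossy Compression with Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-shot lossy source coding with binary descriptions, an expected distortion constraint and no prefix-free condition. With common randomness (time sharing between two codes suffices), the optimal expected length exceeds the rate-distortion function by at most $1-\log e+\log\log e\approx0.086$ bits. This constant is optimal, and we find the exact worst case at every rate. The same holds for exact channel simulation. With common randomness and the usual regularity conditions, the probability that the pointwise source-distortion-wise redundancy reaches $\gamma$ bits can be kept at or below $\exp(1-2^{\gamma})$, which is optimal in the worst case for every $\gamma>0$. Without common randomness, we reduce the known gap in expected length from $2.01$ to $0.72$ bits, and show that it cannot be reduced below $0.145$.
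\end{abstract}

\section{Introduction}

The rate-distortion function $R(D)$ is the number of bits per symbol needed to describe a long memoryless sequence within an expected distortion $D$. If the description $M$ has variable length, then $R(D)$ remains relevant in the one-shot setting, where a single source symbol is encoded.

A code that is used once does not have to be prefix-free. For lossless compression, Wyner \cite{wyner} showed that such a code can always have expected length at most the entropy. Refer to \cite{alon} for a lower bound. Wyner's bound extends to an almost sure distortion constraint, by sending the position of the first acceptable entry of a random codebook \cite{kpv,kostina26}.

For the expected distortion constraint, the general bounds come from channel simulation \cite{harsha,sfrl}. Li \cite{li24} showed that the Poisson functional representation selects an exact sample of $P$ from an i.i.d.\ sequence with distribution $Q$, using an index $K$ with $\E[\log K]\le\KL(P\Vert Q)+1$. He deduced that, without common randomness or the prefix-free condition, one can achieve
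\begin{equation}
\E[|M|]\le R(D)+2.01.\label{eq:old}
\end{equation}
Building on \cite{kontoyiannis}, he also introduced the \emph{pointwise source-distortion-wise redundancy} (PSDR), which compares $|M|$ with the tilted information at the distortion that actually occurs. Under regularity conditions, he gave a scheme whose PSDR reaches $\gamma$ with probability at most $2^{-\gamma+2}$.

Most later improvements concern entropy and prefix-free codes, where the worst-case gap is logarithmic in the rate. They include the layered entropy bound \cite{li25}, a characterization within a constant by functional information \cite{flamich}, and the asymptotically optimal constant in the strong functional representation lemma \cite{li26}. For the index itself, the bound $\E[\log K]\le\KL(P\Vert Q)+1.45\Vert P-Q\Vert_{1}$ on finite sets is proved in \cite{yehudayoff}, along with lower bounds. To our knowledge, \eqref{eq:old} and the PSDR bound have not been improved.

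In this paper, we ask how much redundancy the worst source forces on a non-prefix code. With common randomness, we answer this exactly, both for the expected length and for the tail of the PSDR. Wyner's bound fails, but only by
\[
\sigma:=1-\log e+\log\log e=0.08607\ldots
\]
bits, the constant in Gallager's bound for Huffman codes \cite{gallager}. For regular sources, the worst-case tail of the PSDR is $\exp(1-2^{\gamma})$. Without common randomness, we replace the $2.01$ in \eqref{eq:old} by $0.72$ and obtain a doubly exponential tail for regular sources, but we do not determine the optimal constants under the distortion constraint.

We do not analyze a particular sampler. We prove a sharp inequality for the encoder that minimizes length plus cost over a random codebook, as in entropy-constrained quantization \cite{chou}, and then obtain an exact sampler by duality.

\subsection*{Notations}

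We use $\log$ for base $2$ and $\ln$ for base $e$. Alphabets are standard Borel spaces, and functions are measurable. The length of $m\in\{0,1\}^{*}$ is $|m|$, the empty string is $\emptyset$, and $[a]_{+}:=\max\{a,0\}$. The relative entropy between Bernoulli distributions with parameters $q$ and $p$ is $\Db(q\Vert p)$.

\section{Main Result}

Let $X\sim P_{X}$, and let the \emph{codebook} $\bar{Y}_{1},\bar{Y}_{2},\ldots\stackrel{iid}{\sim}Q_{Y}$ be independent of $X$. A \emph{selection rule} is a conditional distribution of an index $K\in\mathbb{Z}_{>0}$ given $X$ and the codebook. We identify $K$ with the $K$-th string $M$ in the list $\emptyset,0,1,00,\ldots$, so that $|M|=\lfloor\log K\rfloor$. For $R\ge0$, define
\begin{equation}
\rho(R):=\max\big\{q-p-\Db(q\Vert p):\;p,q\in[0,1],\;\Db(q\Vert p)\le R\big\}.\label{eq:rho}
\end{equation}

\begin{thm}\label{thm:main}
Fix any $P_{X}$, $P_{Y|X}$ and $Q_{Y}$ with $\Delta:=\E[\KL(P_{Y|X}(\cdot|X)\Vert Q_{Y})]<\infty$. There is a selection rule with $(X,\bar{Y}_{K})\sim P_{X}P_{Y|X}$ and
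\begin{equation}
\E\big[\lfloor\log K\rfloor\big]\le\Delta+\rho(\Delta)\le\Delta+\sigma.\label{eq:floor}
\end{equation}
There is also a selection rule with $(X,\bar{Y}_{K})\sim P_{X}P_{Y|X}$ and
\begin{equation}
\E\big[\lceil\log K\rceil\big]\le\Delta+0.219.\label{eq:ceil}
\end{equation}
\end{thm}

We will see in Section \ref{sec:length} that $\rho$ is optimal. We make no such claim for the constant in \eqref{eq:ceil}, whose purpose is to remove the common randomness.

To describe $\rho$, let $0<\alpha\le1$ and $r=2^{\alpha}$, and put
\begin{equation}
s(\alpha):=\max_{p,q}\Big(q-p-\frac{\Db(q\Vert p)}{\alpha}\Big)=\max_{0\le p\le1}\big(\log_{r}(1+(r-1)p)-p\big).\label{eq:s}
\end{equation}
Differentiation gives the unique maximizer $p=1/\ln r-1/(r-1)$, $q=rp/(1+(r-1)p)$, and
\begin{equation}
s(\alpha)=\frac{\kappa-1-\ln\kappa}{\ln r},\qquad\kappa:=\frac{r\ln r}{r-1}\in(1,\,2\ln2].\label{eq:kappa}
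\end{equation}
In particular, $s(1)=\sigma$. Hence $\rho\le\sigma$, with equality for $R\ge R_{0}:=\Db(2-2\ln2\,\Vert\log e-1)\approx0.085$.

The problem \eqref{eq:rho} is a concave maximization, so its constraint is active for $R<R_{0}$. In that range, $R+\rho(R)$ is the largest $q-p$ with $\Db(q\Vert p)\le R$. This is the upper bound on total variation distance in the optimal form of Pinsker's inequality \cite{fedotov}. Thus \eqref{eq:floor} says that, at small divergence, Pinsker's bound also holds for the expected description length. Note that $\rho$ is nondecreasing, concave and continuous.

The proof of Theorem \ref{thm:main} uses two lemmas. The first is the key inequality, and is proved in Section \ref{sec:proof}.

\begin{lem}\label{lem:max}
Let $V_{1},V_{2},\ldots$ be i.i.d.\ bounded real random variables. For $0<\alpha\le1$,
\begin{equation}
\E\Big[\max_{k}\big(V_{k}-\lfloor\log k\rfloor\big)\Big]\ge\frac{1}{\alpha}\log\E[2^{\alpha V_{1}}]-s(\alpha).\label{eq:maxfloor}
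\end{equation}
Moreover,
\begin{equation}
\E\Big[\max_{k}\big(V_{k}-\lceil\log k\rceil\big)\Big]\ge\log\E[2^{V_{1}}]-0.219.\label{eq:maxceil}
\end{equation}
\end{lem}

The second lemma is a separation argument of the kind used for couplings by Strassen \cite{strassen} and for auctions by Border \cite{border}.

\begin{lem}\label{lem:select}
Let $\psi_{i}:\mathcal{X}\times\mathcal{Y}\times\mathbb{Z}_{>0}\to\mathbb{R}$, $i\in\mathcal{I}$, be any family of functions, each bounded below, and let $c_{i}\in\mathbb{R}$. Assume that one member $\psi_{0}$ satisfies $\psi_{0}(X,\bar{Y}_{k},k)\to\infty$ almost surely as $k\to\infty$. Assume also that
\begin{equation}
\E\Big[\min_{k}\sum_{i}\lambda_{i}\psi_{i}(X,\bar{Y}_{k},k)\Big]\le\sum_{i}\lambda_{i}c_{i}\label{eq:dual}
\end{equation}
for all finitely supported $\lambda\ge0$ with $\lambda_{0}>0$. Then a single selection rule satisfies $\E[\psi_{i}(X,\bar{Y}_{K},K)]\le c_{i}$ for all $i\in\mathcal{I}$.
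\end{lem}

\begin{IEEEproof}
After adding constants, we may assume $\psi_{i}\ge0$. A rule is a sequence $\pi=(\pi_{k})_{k}$ of nonnegative functions of $X$ and the codebook with $\sum_{k}\pi_{k}=1$. The rules form a bounded convex set in the Hilbert space with squared norm $\sum_{k}\E[\pi_{k}^{2}]$. Write $\Psi_{i}(\pi):=\E[\sum_{k}\pi_{k}\psi_{i}(X,\bar{Y}_{k},k)]$. For a finite $\mathcal{I}'\subseteq\mathcal{I}$ containing $0$ and $z\in\mathbb{R}^{\mathcal{I}'}$, let $\mathcal{A}(z)$ be the convex set of rules with $\Psi_{i}(\pi)\le z_{i}$ for $i\in\mathcal{I}'$.

We first check that $\mathcal{A}(z)$ is closed. Suppose $\pi^{(n)}\in\mathcal{A}(z)$ converges to $\pi$ in norm, and pass to a subsequence that converges almost surely for every $k$. Fatou's lemma gives $\Psi_{i}(\pi)\le z_{i}$. It also gives $\liminf_{n}\sum_{k}\pi_{k}^{(n)}\psi_{0}(X,\bar{Y}_{k},k)<\infty$ almost surely. So, at almost every sample point, the distributions $\pi^{(n)}$ have a tight subsequence, and $\sum_{k}\pi_{k}=1$. Being closed, bounded and convex, $\mathcal{A}(z)$ is weakly compact. By the finite intersection property, it suffices to treat a finite $\mathcal{I}$.

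The set $\mathcal{S}:=\{z:\mathcal{A}(z)\text{ is nonempty}\}\subseteq[0,\infty)^{\mathcal{I}}$ is convex and is preserved by increasing coordinates. It is closed by the same compactness. If all $\lambda_{i}>0$, the rule that picks the first minimizer in \eqref{eq:dual} gives a point $z\in\mathcal{S}$ with $\lambda\cdot z\le\lambda\cdot c$. If $c\notin\mathcal{S}$, strict separation gives $\lambda\ge0$ with $\inf_{z\in\mathcal{S}}\lambda\cdot z>\lambda\cdot c$. This remains true after a small increase of every $\lambda_{i}$, which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
If $\Delta=0$, take $K=1$. Otherwise, $p=q$ is strictly feasible in \eqref{eq:rho}, so there is a Lagrange multiplier $\mu\ge0$ with
\[
\rho(\Delta)=\mu\Delta+\max_{p,q}\big(q-p-(1+\mu)\Db(q\Vert p)\big).
\]
With $\alpha=1/(1+\mu)$, this reads $\Delta+\rho(\Delta)=\Delta/\alpha+s(\alpha)$.

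Let $(X,Y)\sim P_{X}P_{Y|X}$. Apply Lemma \ref{lem:select} with $\psi_{0}=\lfloor\log k\rfloor$ and $c_{0}=\Delta+\rho(\Delta)$, together with $\psi_{v}=-v(x,y)$ and $c_{v}=-\E[v(X,Y)]$ for every bounded function $v$. After scaling, every combination in \eqref{eq:dual} has the form $\psi_{0}+\psi_{v}$, and
\begin{align*}
\E\Big[\min_{k}\big(\lfloor\log k\rfloor-v(X,\bar{Y}_{k})\big)\Big]
 & \stackrel{(a)}{\le}s(\alpha)-\frac{1}{\alpha}\E\Big[\log\E\big[2^{\alpha v(X,\bar{Y}_{1})}\,\big|\,X\big]\Big]\\
 & \stackrel{(b)}{\le}s(\alpha)+\frac{\Delta}{\alpha}-\E[v(X,Y)],
\end{align*}
where (a) is \eqref{eq:maxfloor} conditional on $X$, and (b) is the Donsker--Varadhan inequality $\log\E_{Q}[2^{u}]\ge\E_{P}[u]-\KL(P\Vert Q)$. The resulting rule meets the constraints for both $v$ and $-v$, so $(X,\bar{Y}_{K})$ has the distribution of $(X,Y)$. This proves \eqref{eq:floor}. The same argument with $\alpha=1$ and \eqref{eq:maxceil} proves \eqref{eq:ceil}.
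\end{IEEEproof}

\section{Proof of Lemma \ref{lem:max}}\label{sec:proof}

We treat the two inequalities together. For \eqref{eq:maxfloor}, let $\ell(k)=\lfloor\log k\rfloor$, $\theta=2$ and $r=2^{\alpha}$. For \eqref{eq:maxceil}, let $\ell(k)=\lceil\log k\rceil$, $\theta=1$ and $r=2$. In both cases, only $k=1$ has $\ell(k)=0$, and exactly $\theta2^{i-1}$ indices have $\ell(k)=i$ for $i\ge1$. We need an upper bound on
\[
\Gamma:=\log_{r}\E[r^{V_{1}}]-\E[W],\qquad W:=\max_{k}(V_{k}-\ell(k)).
\]

We first reduce to integer values. Replacing every $V_{k}$ by $\lfloor V_{k}+u\rfloor$ replaces $W$ by $\lfloor W+u\rfloor$, since the $\ell(k)$ are integers. The identity $\int_{0}^{1}\lfloor v+u\rfloor\mathrm{d}u=v$ and the convexity of $V\mapsto\log_{r}\E[r^{V}]$ give
\[
\Gamma\le\int_{0}^{1}\Big(\log_{r}\E\big[r^{\lfloor V_{1}+u\rfloor}\big]-\E\big[\lfloor W+u\rfloor\big]\Big)\mathrm{d}u.
\]
We may therefore assume that $V_{1}$ is integer-valued.

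For $j\in\mathbb{Z}$, define
\[
F_{j}:=\PP(V_{1}\le j),\qquad\beta_{j}:=\frac{\E\big[[r^{V_{1}-j}-1]_{+}\big]}{r-1}=\sum_{i\ge0}r^{i}(1-F_{j+i}),\qquad S_{j}:=\E\big[[W-j]_{+}\big].
\]
The sequence $\beta_{j}$ is nonincreasing, vanishes for large $j$, and tends to infinity as $j\to-\infty$. We have
\begin{equation}
\beta_{j}=1-F_{j}+r\beta_{j+1},\qquad S_{j}=S_{j+1}+1-\PP(W\le j).\label{eq:rec}
\end{equation}
By independence, $F\le e^{-(1-F)}$ and $r\le2$,
\begin{equation}
\PP(W\le j)=F_{j}\prod_{i\ge1}F_{j+i}^{\theta2^{i-1}}\le F_{j}e^{-\theta\beta_{j+1}}.\label{eq:cdf}
\end{equation}

Next, we truncate from below, one level at a time. Let
\[
\Gamma_{j}:=\log_{r}\E\big[r^{\max\{V_{1},j\}}\big]-\E[\max\{W,j\}]=\log_{r}(1+(r-1)\beta_{j})-S_{j}.
\]
Since $W\ge V_{1}$ and $V_{1}$ is bounded, $\Gamma_{j}=\Gamma$ for all sufficiently negative $j$. With $\kappa$ as in \eqref{eq:kappa}, put
\[
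a(\beta):=\kappa(1+(r-1)\beta)e^{-\theta\beta},\qquad u_{j}:=\frac{(r-1)F_{j-1}}{r(1+(r-1)\beta_{j})}\in[0,1).
\]
Then \eqref{eq:rec} and \eqref{eq:cdf} give
\begin{align}
(\Gamma_{j-1}-\Gamma_{j})\ln r & =\ln(1-u_{j})+\PP(W\le j-1)\ln r\nonumber\\
 & \le\ln(1-u_{j})+u_{j}a(\beta_{j}).\label{eq:step}
\end{align}
By $\ln z\le z-1$, the last expression is nonpositive if $a(\beta_{j})\le1$, and is always at most $a(\beta_{j})-1-\ln a(\beta_{j})$.

The function $a$ decreases strictly from $\kappa>1$ to $0$ on $[0,\infty)$. Let $\beta^{*}$ solve $a(\beta^{*})=1$, and let $m$ be the smallest integer with $\beta_{m}\le\beta^{*}$. By \eqref{eq:step}, $\Gamma_{j-1}\le\Gamma_{j}$ for every $j<m$. Applying \eqref{eq:step} once more at $j=m$,
\begin{equation}
\Gamma\le\Gamma_{m-1}\le U(\beta_{m})-S_{m},\label{eq:gamma}
\end{equation}
where
\[
U(\beta):=\log_{r}(1+(r-1)\beta)+\frac{a(\beta)-1-\ln a(\beta)}{\ln r}=\frac{a(\beta)-1-\ln\kappa+\theta\beta}{\ln r}.
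\]
It remains to bound $S_{m}$ from below.

\smallskip
\emph{The case $\theta=2$.} We have $a(1/2)\le3e^{-1}\ln2<1$, so $\beta^{*}<1/2$. We show by downward induction that $S_{j}\ge\beta_{j}$ for $j\ge m$. This is clear when $\beta_{j}=0$. For $j\ge m$, \eqref{eq:rec} gives $F_{j}\ge1/2+\beta_{j+1}$. Together with $1-e^{-z}\ge z/(1+z)$, this implies $F_{j}(1-e^{-2\beta_{j+1}})\ge\beta_{j+1}$. Hence
\[
S_{j}\ge S_{j+1}+1-F_{j}+F_{j}(1-e^{-2\beta_{j+1}})\ge1-F_{j}+2\beta_{j+1}\ge\beta_{j}.
\]
Thus $\Gamma\le U(\beta_{m})-\beta_{m}$. The function $U(\beta)-\beta$ is convex, because
\[
a''(\beta)=4\kappa\big(2-r+(r-1)\beta\big)e^{-2\beta}\ge0.
\]
Its value at $0$ is $s(\alpha)$ by \eqref{eq:kappa}. Its value at $\beta^{*}$ is $\log_{r}(1+(r-1)\beta^{*})-\beta^{*}$, which is at most $s(\alpha)$ by \eqref{eq:s}. Since $0\le\beta_{m}\le\beta^{*}$, we conclude that $\Gamma\le s(\alpha)$.

\smallskip
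\emph{The case $\theta=1$, $r=2$.} Here $S_{j}\ge2(1-e^{-\beta_{j}/2})$ for all $j$, again by downward induction. Indeed, the claim for $j+1$ implies $S_{j+1}\ge1-e^{-\beta_{j+1}}$, and so
\[
S_{j}\ge2-(1+F_{j})e^{-\beta_{j+1}}\ge2-2e^{-(1-F_{j})/2-\beta_{j+1}}=2(1-e^{-\beta_{j}/2}).
\]
The function $U(\beta)-2(1-e^{-\beta/2})$ is increasing. To see this, use $e^{-\beta/2}\le\frac{1}{3}+\frac{3}{4}e^{-\beta}$ to bound its derivative:
\[
\log e-2\beta e^{-\beta}-e^{-\beta/2}\ge\log e-\tfrac{1}{3}-\big(2\beta+\tfrac{3}{4}\big)e^{-\beta}\ge\log e-\tfrac{1}{3}-2e^{-5/8}>0.
\]
Since $a(1.05)<0.995$, we have $\beta_{m}\le1.05$. Therefore \eqref{eq:gamma} gives
\[
\Gamma\le U(1.05)-2(1-e^{-0.525})<1.0357-0.8168<0.219,
\]
which completes the proof of Lemma \ref{lem:max}.

\section{Expected Length}\label{sec:length}

Fix a distortion function $d:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$. A \emph{scheme} consists of a stochastic encoder that maps $X$ to $M\in\{0,1\}^{*}$ and a deterministic decoder $\tilde{Y}=g(M)$. No prefix-free condition is imposed. In a scheme \emph{with common randomness}, both may also depend on a shared random variable independent of $X$. Let $L(D)$ be the infimum of $\E[|M|]$ over schemes with common randomness and $\E[d(X,\tilde{Y})]\le D$. Let $R(D)$ be the infimum of $I(X;Y)$ subject to $\E[d(X,Y)]\le D$.

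\begin{thm}[Worst-case length with common randomness]\label{thm:length}
If $R(D)<\infty$, then
\[
L(D)\le R(D)+\rho(R(D))\le R(D)+\sigma,
\]
even if the common randomness is restricted to two values. For every $R>0$,
\[
\sup_{(P_{X},d,D):\,R(D)\le R}L(D)=R+\rho(R),
\]
and finite alphabets suffice to approach the supremum. Likewise, $R+\rho(R)$ is the supremum, over $P_{X,Y}$ with $I(X;Y)\le R$, of the optimal expected length of a scheme with common randomness and $(X,\tilde{Y})\sim P_{X,Y}$.
\end{thm}

In the setting of \eqref{eq:old}, the optimal constant is strictly larger than $\sigma$.

\begin{cor}[Length without common randomness]\label{cor:nocr}
If $R(D)<\infty$, there is a scheme without common randomness with $\E[d(X,\tilde{Y})]\le D$ and
\[
\E[|M|]\le R(D)+0.72.
\]
This statement is false if $0.72$ is replaced by $0.145$.
\end{cor}

The achievability proofs use the following reduction from \cite{sfrl,li24}. Given a selection rule and two nonnegative integrable costs, there is a mixture of two fixed codebooks under which neither expected cost is larger. Indeed, by Carath\'{e}odory's theorem, the pair of expected costs lies in a triangle whose vertices are the cost pairs of fixed codebooks. We can decrease both coordinates until we reach an edge.

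The converse proofs use the \emph{subset source} with rational parameter $p\in(0,1)$. Here $\mathcal{Y}=\{1,\ldots,N\}$, $X$ is a uniformly random subset of $\mathcal{Y}$ of size $pN$, and $d(x,y)=\mathbf{1}\{y\notin x\}$. For $q>p$, the \emph{$q$-channel} outputs a uniform element of $X$ with probability $q$, and a uniform element of the complement otherwise. Its expected distortion is $1-q$, and its mutual information is $\Db(q\Vert p)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:length}]
For the upper bounds, apply \eqref{eq:floor} with $Q_{Y}=P_{Y}$, and let the codebook be the common randomness. For lossy compression, let $I(X;Y)$ approach $R(D)$ and use the reduction to two codebooks.

For the lower bounds, fix $\epsilon>0$. Since $\rho(R)>0$, a maximizer in \eqref{eq:rho} has $0<p<q$. Increasing $p$ slightly, we obtain a rational $p<q$ with
\[
\Db(q\Vert p)<R,\qquad q-p-\Db(q\Vert p)>\rho(R)-\epsilon.
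\]
Choose $c>0$ with $R-\epsilon<\Db(q\Vert p)+c<R$. Let $n$ be large and $\eta=c/n$.

With probability $1-\eta$, let $X$ follow the subset source. With probability $\eta$, let it be a uniform string in $\{0,1\}^{n}$. Add these strings to $\mathcal{Y}$ as new letters. Let $d(x,y)=\mathbf{1}\{y\notin x\}$ if $x$ is a set, and $d(x,y)=n\mathbf{1}\{y\neq x\}$ if $x$ is a string. Consider the channel that acts as the $q$-channel on sets and as the identity on strings. Its expected distortion is $D:=(1-\eta)(1-q)$. Writing $H_{\mathrm{b}}$ for the binary entropy, its mutual information is
\[
(1-\eta)\Db(q\Vert p)+c+H_{\mathrm{b}}(\eta),
\]
which is at most $R$ for large $n$.

Consider any scheme, and condition on the common randomness. If $X$ is a set, then
\begin{equation}
|M|+d(X,\tilde{Y})\ge\mathbf{1}\{g(\emptyset)\notin X\},\label{eq:empty}
\end{equation}
and the right-hand side has conditional mean at least $1-p$. If $X$ is a string and $0\le i<n$, the event $|M|+d(X,\tilde{Y})\le i$ requires $X$ to be one of fewer than $2^{i+1}$ strings. The conditional mean of $|M|+d(X,\tilde{Y})$ is then at least $\sum_{i=0}^{n-1}(1-2^{i+1-n})\ge n-2$. Therefore $\E[d(X,\tilde{Y})]\le D$ implies
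\[
\E[|M|]\ge(1-\eta)(q-p)+c-2\eta,
\]
which exceeds $R+\rho(R)-2\epsilon$ for large $n$. This applies in particular to any scheme that simulates the above channel exactly.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:nocr}]
Take $P_{Y|X}$ with $\E[d(X,Y)]\le D$ and $I(X;Y)\le R(D)+0.001$. By \eqref{eq:ceil}, some mixture of two codebooks meets the distortion constraint with $\E[\lceil\log K\rceil]\le R(D)+0.22$. Interleave the two codebooks. The encoder chooses one of them privately and sends the index $2K-1$ or $2K$ accordingly. Since $\lfloor\log(2k-1)\rfloor=\lceil\log k\rceil$,
\[
\tfrac{1}{2}\big(\lfloor\log(2k-1)\rfloor+\lfloor\log(2k)\rfloor\big)\le\lceil\log k\rceil+\tfrac{1}{2}.
\]
Hence one of the two orders of interleaving has $\E[|M|]\le R(D)+0.72$.

For the lower bound, let $X$ be a uniform $7$-element subset of $\{1,\ldots,10\}$. Add a reconstruction letter $*$ with $d(x,*)=1$, and let $d(x,y)=10^{4}\cdot\mathbf{1}\{y\notin x\}$ for the other letters. Take $D=0.7$. The channel that outputs $*$ with probability $0.7$, and a uniform element of $X$ otherwise, shows that $R(D)\le0.3\log(10/7)<0.1544$.

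Now consider a scheme without common randomness that meets the distortion constraint. If $g(\emptyset)=*$, then $\PP(M=\emptyset)\le0.7$. Otherwise, $\PP(M=\emptyset)\le\PP(g(\emptyset)\in X)+10^{-4}=0.7001$. In both cases, $\E[|M|]\ge0.2999>R(D)+0.145$.
\end{IEEEproof}

We remark that a fair bit under Hamming distortion is already close to the worst case. At $D=1/3$, \eqref{eq:empty} gives $L(D)\ge1/6>R(D)+0.0849$.

\section{Pointwise Redundancy}

We call $(P_{X},d,D)$ \emph{regular} if $R$ is finite and differentiable at $D$, and $R(D)$ is attained by a $P_{Y|X}$ whose density with respect to its output distribution $P_{Y}$ is
\begin{equation}
f(x,y):=\frac{2^{-\lambda^{*}d(x,y)}}{\E[2^{-\lambda^{*}d(x,Y^{*})}]},\qquad Y^{*}\sim P_{Y},\quad\lambda^{*}:=-R'(D).\label{eq:f}
\end{equation}
This is Csisz\'{a}r's form of the optimal channel \cite{csiszar,kv}, which is also the setting of \cite[Corollary 5]{li24}. In the notation of \cite{li24}, $\log f(x,y)=\jmath(x,D,d(x,y))$, and the PSDR of a scheme at level $D$ is
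\[
\mathrm{PSDR}:=|M|-\log f(X,\tilde{Y}).
\]
Since $\E[\log f(X,Y)]=R(D)$ and $\lambda^{*}(\E[d(X,Y)]-D)=0$, its mean is
\begin{equation}
\E[\mathrm{PSDR}]=\E[|M|]-R(D)+\lambda^{*}\big(\E[d(X,\tilde{Y})]-D\big).\label{eq:mean}
\end{equation}
The PSDR thus already charges for distortion. If no separate distortion constraint is imposed, its worst-case mean can be found without using common randomness.

\begin{cor}[Worst-case mean of the PSDR]\label{cor:mean}
For every regular $(P_{X},d,D)$, there is a deterministic scheme with $\E[\mathrm{PSDR}]\le\sigma$, whose expected distortion may exceed $D$. No smaller constant works for all regular finite-alphabet sources, even with common randomness.
\end{cor}

The next result gives the worst-case tail.

\begin{thm}[Worst-case tail of the PSDR]\label{thm:tail}
For every regular $(P_{X},d,D)$, there is a scheme with common randomness such that $\E[d(X,\tilde{Y})]\le D$ and
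\begin{equation}
\PP(\mathrm{PSDR}\ge\gamma)\le\exp(1-2^{\gamma})\quad\text{for all }\gamma>0.\label{eq:tail}
\end{equation}
There is also a scheme without common randomness such that $\E[d(X,\tilde{Y})]\le D$ and
\begin{equation}
\PP(\mathrm{PSDR}\ge\gamma)\le4\exp(-2^{\gamma-2})\quad\text{for all }\gamma>0.\label{eq:tailnocr}
\end{equation}
Conversely, for all $\gamma,\epsilon>0$, there is a regular finite-alphabet $(P_{X},d,D)$ for which every scheme, with any distortion and any common randomness, has $\PP(\mathrm{PSDR}\ge\gamma)\ge\exp(1-2^{\gamma})-\epsilon$.
\end{thm}

Both converses use the subset source at $D=1-q$, where $p<q<1$. For any channel, data processing gives $I(X;Y)\ge\Db(\PP(Y\in X)\Vert p)$. Hence the $q$-channel is optimal and $R(D)=\Db(1-D\Vert p)$. The source is regular, with
\begin{equation}
\lambda^{*}=\log\frac{q(1-p)}{p(1-q)},\qquad f(x,y)=\begin{cases}q/p & \text{if }y\in x,\\ (1-q)/(1-p) & \text{if }y\notin x.\end{cases}\label{eq:subset}
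\end{equation}

\begin{IEEEproof}[Proof of Corollary \ref{cor:mean}]
By \eqref{eq:floor}, there are a fixed codebook $(y_{k})_{k}$ and an encoder with
\[
\E[|M|+\lambda^{*}d(X,\tilde{Y})]\le R(D)+\sigma+\lambda^{*}D.
\]
The encoder that picks the first minimizer of $\lfloor\log k\rfloor+\lambda^{*}d(X,y_{k})$ does at least as well, and \eqref{eq:mean} gives the bound.

For the converse, take $q=2p/(1+p)$ in \eqref{eq:subset}, so that $\lambda^{*}=1$. By \eqref{eq:empty} and \eqref{eq:mean}, every scheme has
\[
\E[\mathrm{PSDR}]\ge q-p-\Db(q\Vert p)=\log(1+p)-p,
\]
which tends to $\sigma$ as $p\to\log e-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tail}]
Take $Q_{Y}=P_{Y}$, and let $T\sim\mathrm{Exp}(1)$ be independent of $(X,Y)\sim P_{X}P_{Y|X}$. Consider all functions $\phi:[0,\infty)^{2}\to[0,\infty)$ that are nondecreasing in both arguments and have $c_{\phi}:=\E[\phi(d(X,Y),1+T)]<\infty$. We apply Lemma \ref{lem:select} to
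\[
\psi_{\phi}(x,y,k):=\phi\big(d(x,y),\,k/f(x,y)\big).
\]
This family is closed under nonnegative combinations. The member $k/f(x,y)$ can serve as $\psi_{0}$, since $\E[f(x,\bar{Y}_{k})]=1$ implies $f(x,\bar{Y}_{k})/k\to0$ almost surely by the Borel--Cantelli lemma. It therefore suffices to show that $\E[\inf_{k}\psi_{\phi}(X,\bar{Y}_{k},k)]\le c_{\phi}$.

Fix $x$ and $u\ge0$. Write $f(y)=f(x,y)$, and let $\E_{P}$ and $\E_{Q}$ denote expectations under $P_{Y|X}(\cdot|x)$ and $Q_{Y}$. Let
\[
h(y):=\sup\{z\ge0:\phi(d(x,y),z)\le u\},
\]
with $h(y)=0$ if there is no such $z$. Both $f$ and $\mathbf{1}\{h>1\}$ are nonincreasing functions of $d(x,y)$, and $\E_{Q}[f]=1$. Chebyshev's association inequality gives $\E_{Q}[(f-1)\mathbf{1}\{h>1\}]\ge0$. Hence
\begin{equation}
\E_{Q}\big[[fh-1]_{+}\big]\ge\E_{Q}\big[(f(h-1)+f-1)\mathbf{1}\{h>1\}\big]\ge\E_{P}\big[[h-1]_{+}\big].\label{eq:assoc}
\end{equation}
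We then have
\begin{align*}
\PP\Big(\inf_{k}\psi_{\phi}(x,\bar{Y}_{k},k)>u\Big) & \le\prod_{k\ge1}\big(1-Q_{Y}(fh>k)\big)\\
 & \stackrel{(a)}{\le}\exp\big(-\E_{Q}\big[[fh-1]_{+}\big]\big)\\
 & \stackrel{(b)}{\le}\E_{P}\big[\exp(-[h-1]_{+})\big]\\
 & =\PP(1+T>h(Y)\,|\,X=x)\\
 & \le\PP\big(\phi(d(x,Y),1+T)>u\,\big|\,X=x\big),
\end{align*}
where (a) is because at least $[z-1]_{+}$ positive integers are smaller than $z$, and (b) is by \eqref{eq:assoc} and Jensen's inequality. Integrating over $u$ and $x$ verifies \eqref{eq:dual}.

Let $\tilde{Y}=\bar{Y}_{K}$ and $Z:=K/f(X,\tilde{Y})$ under the rule given by Lemma \ref{lem:select}. The choice $\phi(\delta,z)=\delta$ gives the distortion constraint. The choices $\phi(\delta,z)=\mathbf{1}\{z\ge2^{\gamma}\}$ give \eqref{eq:tail}, since $\mathrm{PSDR}\le\log Z$.

The same rule has $\E[e^{Z/2}]\le\E[e^{(1+T)/2}]=2\sqrt{e}<4$. Reduce to two codebooks for this cost and the distortion, and interleave them. The index is at most doubled, so $\mathrm{PSDR}\le\log(2Z)$. Markov's inequality now gives \eqref{eq:tailnocr}.

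For the converse, let $t=2^{\gamma}>1$ and let $j$ be a large integer. Choose a rational $p$, and then $q$, such that
\[
\frac{t-1}{2^{j}-1}\le p\le\frac{t-1}{2^{j}-2},\qquad1-q=\frac{1-p}{t}.
\]
In \eqref{eq:subset}, we have $f(x,y)=1/t$ for $y\notin x$, and $f(x,y)=(t-1+p)/(tp)\le2^{j}/t$ for $y\in x$. Thus $\mathrm{PSDR}<\gamma$ requires both $\tilde{Y}\in X$ and $|M|<j$. Given the common randomness, the strings shorter than $j$ decode to fewer than $2^{j}$ letters. For large $N$, the probability that $X$ contains none of them is at least
\[
\prod_{i=0}^{2^{j}-1}\Big(1-\frac{pN}{N-i}\Big).
\]
This tends to $(1-p)^{2^{j}}$ as $N\to\infty$, which tends to $e^{1-t}$ as $j\to\infty$.
\end{IEEEproof}

The proof shows that \eqref{eq:tail} and \eqref{eq:tailnocr} also hold with $|M|$ replaced by the logarithm of the transmitted index, which is the form used in \cite{li24}.

Two questions remain open. The optimal constant in Corollary \ref{cor:nocr} lies between $0.145$ and $0.72$, and we have not determined it. Also, Lemma \ref{lem:select} is an existence statement, and it would be useful to have an explicit sampler that attains \eqref{eq:floor}.

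\end{document}
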